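# Goal Achievement with a SAT Solver in Partially Known Deterministic Domains with Unreliable Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that knows neither the state of its world nor the effects of its actions faces a contingent planning problem, which is PSPACE-hard even for short horizons. We determine how many extra actions it needs if it may use only polynomial time and a SAT solver. We assume deterministic actions, an observable goal, and an initial belief formula that admits the actual world. Sensors return bits, whose probabilities an adversary picks from intervals fixed by the world and the action. For beliefs of at most $2^n$ worlds, we give a randomized algorithm that executes plain action sequences, none longer than the optimal contingent horizon of its current belief. With probability $1-\delta$, only $O(n+\log(1/\delta))$ of these sequences ever fail, over any succession of goals. A goal is therefore reached in $O(nD)$ actions with high probability, where $D$ is the largest optimal horizon of a belief that can arise. Unless $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\mathrm{NP}}$, the factor $n$ is optimal up to a constant, even for STRIPS actions with known preconditions and one unreliable reading.

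## 1 Introduction

An agent in an unfamiliar environment often cannot see what its actions have done, and cannot fully trust what it does see. A software agent may change a setting whose effect appears only on a status page, and that page may be wrong at a rate that nobody has measured. To reach its goal, the agent must decide when to act, when to look, and what to believe.

Chang and Amir (2006) proposed to handle unknown state and unknown action effects with ordinary SAT planning. Their agent finds a shortest plan that works in some possible world, executes it, filters its belief, and repeats. They bound the number of actions for unconditional STRIPS domains in which every fluent is observed every $k$ steps. The bound is exponential in $k$ and in two further parameters, and they leave the relaxation of their assumptions to future work.

No polynomial bound in terms of the full-knowledge plan length can hold in general, because a domain can hide a combination lock. The question that remains is whether SAT planning reaches the goal quickly *whenever some agent can*. Their algorithm does not (Example 2.2).

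This paper answers the question for deterministic domains with an observable goal. Let the initial belief contain at most $2^n$ worlds, and suppose that a computationally unbounded agent can reach the goal in $D$ steps from every belief that can arise. We show that a polynomial-time agent with a SAT solver needs only $O(nD)$ steps. Actions may have conditional effects and unknown preconditions, and fluents may stay hidden forever. Sensor bits may be exact, random, adversarial, or random at an adversarially chosen rate. We also show that $\Omega(nD)$ steps are necessary for such agents unless $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\mathrm{NP}}$, an inclusion that would collapse the polynomial hierarchy.

The main obstacle is that our sensors have no likelihood function, and a surprising reading need not exclude any world. We overcome it in three steps. First, we pair off sampled worlds that make incompatible claims about a reading. Second, we show that any good contingent policy yields a single action sequence on which the sampled worlds either reach the goal or disagree substantially. A SAT solver can find such a sequence. Third, after a failure we settle the disagreements as bets. The average world loses whatever the readings were, while the actual world does not lose in expectation.

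Section 2 defines the problem, and Section 3 describes the algorithm. Section 4 states the upper and lower bounds, and Section 5 discusses earlier work. The proofs are in the Appendix.

## 2 Problem definition

A *world* is a bit string that encodes a state together with an action model and a sensor model. A *domain* consists of the following:

- A finite set $\mathcal A$ of actions, listed explicitly.
- A successor function that maps a world $w$ and an action $a$ to a world $w\cdot a$. An action whose precondition is false leaves $w$ unchanged.
- Nonempty closed intervals $I_1(w,a),\dots,I_d(w,a)\subseteq[0,1]$ with dyadic endpoints.
- An initial belief $\phi^{(0)}$, which is a set of worlds.
- A goal $G$, which is also a set of worlds.

The last four items are given by Boolean circuits. We write $n=1+\log_2|\phi^{(0)}|$. For STRIPS domains with fluents $\mathcal P$ and known sensors, $n=O(|\mathcal A||\mathcal P|)$.

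When $a$ is executed in $w$, the agent receives $d$ bits, called *readings*, in order. For the $i$th reading, an adversary picks $p\in I_i(w,a)$, and the reading is 1 with probability $p$. The adversary knows the actual world and the entire past, but not future coin tosses.

The intervals $\{0\}$ and $\{1\}$ give *exact* readings, such as whether an action succeeded. A singleton $\{p\}$ gives ordinary noise, and $[0,1]$ gives an arbitrary bit. A literal that the environment may choose to reveal is a reading with interval $[0,1]$ when the literal is true and $\{0\}$ when it is false.

The agent *reaches* $G$ when the world is in $G$ after some action. It is told when this happens, and it may then be given a new goal. There are no resets.

### 2.1 Beliefs and Their Optimal Horizons

An initial world is *refuted* if it could not have produced the readings and goal announcements received so far. After actions $\bar a$, the *current belief* is the set of worlds $u\cdot\bar a$ with $u\in\phi^{(0)}$ not refuted.

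**Definition 2.1.** The *optimal horizon* $\mathrm{opt}(\phi,G)$ is the least $T$ such that some policy reaches $G$ within $T$ actions with probability at least $1/2$, from every world in $\phi$ and against every adversary. Policies may be randomized, history-dependent and computationally unbounded. We write $D$ for the supremum of $\mathrm{opt}(\phi,G)$ over all beliefs and goals that can arise.

Call $\phi^{(0)}$ *closed* if $w\in\phi^{(0)}$ implies $w\cdot a\in\phi^{(0)}$ for every $a$. This holds, for example, when the agent knows something about the models and nothing about the state. For a closed belief and one goal, $D=\mathrm{opt}(\phi^{(0)},G)$. If a known sequence of $\rho$ actions always leads back into $\phi^{(0)}$, then $D\le\mathrm{opt}(\phi^{(0)},G)+\rho$.

**Example 2.2.** A corridor has $L$ junctions with two passages each. At each junction one passage, unknown to the agent, trips an alarm. The exit at the end opens only if the alarm is off. The action $\mathsf{restart}$ returns the agent to the entrance and clears the alarm. The action $\mathsf{listen}$ gives a reading with interval $[0.6,1]$ if the alarm is on and $[0,0.4]$ if it is off.

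A policy can listen $O(\log L)$ times after each new passage and restart when necessary. Hence $D=O(L^2)$, and $n=L+1$. A shortest plan that works in some possible world never contains $\mathsf{listen}$, even if listening is made exact. Its failure refutes just one world. The algorithm of Chang and Amir therefore needs $2^L$ plans in the worst case. □

## 3 Planning and Execution Algorithm

We collect the assumptions for reference.

**Condition 3.1.**

1. The actual initial world is in $\phi^{(0)}$.
2. Actions are deterministic, and readings are generated as in Section 2.
3. After each action, the agent is told whether the goal holds.

Algorithm 1 keeps the sequence $\bar a$ of executed actions and a circuit that computes an integer *weight* $m(u)$ for every initial world $u$. To *draw a world*, it samples $u$ with probability proportional to $m(u)$ and returns $u\cdot\bar a$. A *plan* is a sequence of actions. It *fails* if it ends without having reached the goal.

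---

**Algorithm 1** SAMPLE-AND-EXECUTE($\phi^{(0)},\delta$)

1. Let $m$ be the indicator function of $\phi^{(0)}$, and let $\bar a$ be empty.
2. For rounds $j=1,2,\dots$, with $G$ the current goal:
   - (a) Set $(\pi,K)\leftarrow$ FIND-PLAN($G,j$).
   - (b) Execute $\pi$, stopping early only if $G$ is reached. Let $x$ be the readings.
   - (c) If $\pi$ failed, call REWEIGHT($\pi,K,G,x$).
   - (d) Set $m(u)\leftarrow0$ for all refuted $u$, and append the executed actions to $\bar a$.

---

### 3.1 Comparing Sampled Worlds

Both subroutines rely on Algorithm 2. Suppose one world claims that a reading is 1 with probability at most $\alpha$, and another claims probability at least $\beta>\alpha$. The two can hold a *duel*, with stake and value

$$\lambda=\frac{\beta-\alpha}{\beta(1-\alpha)},\qquad c=\lambda(\beta-\alpha).$$

---

**Algorithm 2** DUELS($w_1,\dots,w_K;\ \pi,\ G;\ x$)

The readings $x$ are optional. A run without them is a *dry run*.

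1. Make every entry $i\le K$ active, with charge $C_i=0$, debt $B_i=0$ and flag $R_i=0$.
2. For each action of $\pi$ in turn:
   - (a) Apply the action to all $K$ worlds. Every active entry whose world is now in $G$ sets $R_i\leftarrow1$ and retires.
   - (b) For each of the action's $d$ readings, with $x_t$ its value if supplied:
     - i. Start with all active entries unpaired. While the intervals of the unpaired entries have no common point, pair the entry with the smallest right endpoint $\alpha$ (the *low* entry) with the entry with the largest left endpoint $\beta$ (the *high* entry). Break ties by index.
     - ii. For each pair, add $c$ to both charges. Unless this is a dry run, add $\lambda(x_t-\alpha)$ to the low entry's debt and $\lambda(\beta-x_t)$ to the high entry's debt.
     - iii. Every active entry with $B_i\ge1$ sets $R_i\leftarrow1$ and retires. Every active entry with $C_i\ge1$ retires.
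3. Return the *score* $\frac1K\sum_i(C_i+R_i)$ and the *penalties* $\mathrm{pen}_i=B_i+(R_i-C_i)/4$.

---

**Example 3.2.** In Example 2.2, a $\mathsf{listen}$ action pairs worlds where the alarm is off with worlds where it is on. Here $\lambda=5/9$ and $c=1/9$. A reading of 1 changes the two debts by $1/3$ and $-2/9$, and a reading of 0 does the reverse. The total debt rises by $1/9$ in both cases. □

### 3.2 Finding Plans using SAT

For a fixed list of worlds, the dry-run score is computable from $\pi$ in polynomial time. The search in Algorithm 3 is therefore one SAT instance for each horizon $T$.

---

**Algorithm 3** FIND-PLAN($G,j$)

For $T=1,2,\dots$:

1. Independently draw $K=2^{23}\lceil\log_2(8j^2T^2|\mathcal A|^T/\delta)\rceil$ worlds.
2. Ask the SAT solver for $\pi\in\mathcal A^T$ whose dry run on these worlds has score at least $1/64$.
3. If there is one, return $(\pi,K)$.

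---

### 3.3 Learning from a Failed Plan

Duels assign penalties only to the worlds on a list, but the agent must reweight every world. It gives each world the penalty that the world would receive as a member of a fresh random list. Let $\kappa=2^{-18}$.

---

**Algorithm 4** REWEIGHT($\pi,K,G,x$)

1. Independently draw $K$ new worlds, using $m$ and $\bar a$ as they were at the start of the round. Pick $J\in\{1,\dots,K\}$ uniformly.
2. Define $\mathrm{pen}(u)$ as the penalty of entry $J$ in DUELS, run with $\pi$, $G$ and $x$, when the $J$th world is replaced by $u\cdot\bar a$.
3. Modify the circuit for $m$ so that $m(u)$ is multiplied by $\lceil\kappa^{-2}(1-\kappa\,\mathrm{pen}(u))\rceil$.

---

## 4 Correctness and Complexity of Planning Algorithm

### 4.1 Upper Bound

We count a SAT call as one step of computation.

**Theorem 4.1.** *Assume Condition 3.1, and let $0<\delta<1$. For every actual world, every adversary and every sequence of goals, Algorithm 1 has the following properties.*

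1. *If $\phi$ is the current belief and $\mathrm{opt}(\phi,G)$ is finite, FIND-PLAN returns a plan of length at most $\mathrm{opt}(\phi,G)$.*
2. *A round that finds a plan of length $T$ takes expected time polynomial in $T$, $|\bar a|$, $\log(1/\delta)$, and the size of the domain and the goals so far.*
3. *With probability at least $1-\delta$, at most $O(n+\log(1/\delta))$ plans fail during the whole life of the agent. The hidden constant is absolute.*

*In particular, if $D$ is finite, then with probability at least $1-\delta$ the first $M$ goals are reached within $(M+O(n+\log(1/\delta)))\,D$ actions, simultaneously for all $M$.*

*Proof.* Given in subsection 7.1. □

The algorithm is not told $D$. The bound on failures does not depend on the horizon, the number of readings, or the quality of the sensors. After about $n$ goals, the average cost of a goal is $O(D)$.

### 4.2 Lower Bounds

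A *SAT agent* is a randomized algorithm with a SAT oracle that receives the description of the domain and then acts in it. Theorem 4.1 gives a SAT agent that, with probability at least $1/2$, reaches the goal within $O(nD)$ actions and within time polynomial in $D$ and the size of the domain. The next theorem shows that this is the correct order.

**Theorem 4.2.** *There is a constant $c_0>0$ with the following property. Suppose that, on all domains with sufficiently large $n$, some SAT agent has probability at least $1/2$ of reaching the goal within $c_0nD$ actions and within time polynomial in $D$ and the size of the domain. Then $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\mathrm{NP}}$.*

*This holds even for closed beliefs, unconditional STRIPS actions with known preconditions of at most four literals, and only one reading per action that is ever inexact. Its inexact intervals can all be $\{1/2\}$, or all be $[0,1]$.*

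*Proof.* Given in subsection 7.2. □

Together, the two proofs locate a threshold in the complexity of approximating contingent plans offline.

**Corollary 4.3.** *Given a domain with a closed belief and a number $T$ in unary, consider distinguishing $\mathrm{opt}(\phi^{(0)},G)\le T$ from $\mathrm{opt}(\phi^{(0)},G)>\max(1,c'n)\,T$. For a sufficiently small constant $c'>0$, this is PSPACE-hard. For a sufficiently large constant $c'$, it is solved by a $\Pi_2^p$ predicate.*

The last theorem shows that exact sensors do not remove the overhead, and that neither determinism nor the definition of $D$ can simply be dropped.

**Theorem 4.4.** *Unless $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\mathrm{NP}}$, no SAT agent reaches the goal with probability at least $1/2$ in any of the following senses.*

1. *Within $O(n^{1-\varepsilon}D)$ actions, for a fixed $\varepsilon>0$, and time polynomial in $D$ and the domain size, when all readings are exact.*
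2. *Within time polynomial in $D$ and the domain size, when actions may have random effects.*
3. *Within time polynomial in $\mathrm{opt}(\phi^{(0)},G)$ and the domain size, even when every reachable world has a plan of polynomial length.*

*Proof of Corollary 4.3 and Theorem 4.4.* Given in subsection 7.3. □

## 5 Related Work

Safra and Tennenholtz (1994) introduced a framework for planning while learning. The loop of SAT planning, execution and filtering over state–model pairs is due to Chang and Amir (2006), and Amir and Chang (2008) develop its filtering component. Theorem 4.1 does not formally contain the bound of Chang and Amir. They require only the actual world to be solvable, whereas a finite $D$ requires this of every world in the belief.

Conditional planning with a polynomial horizon is PSPACE-complete (Turner 2002). Bovy et al. (2026) classify related problems with explicitly listed environments. Bonet and Geffner (2011) justify classical replanning for a restricted class of partially observable problems. SDR (Brafman & Shani 2012) also plans on sampled worlds. Its guarantee is that an idealized version, which plans on the whole belief, eventually reaches the goal. To our knowledge, no earlier planner for general succinct beliefs was shown to be polynomially competitive with the optimal policy using only an NP oracle.

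Approximation guarantees are known when hypotheses are listed explicitly. Gupta, Nagarajan and Ravi (2010) and Tan, Ghuge and Nagarajan (2023) treat exact observations along a path. Gan, Jia and Li (2021) treat known noise distributions, with a ratio that depends on how well the hypotheses are separated. Following the majority branch of an optimal decision tree is a standard argument there and in query learning (Hegedűs 1995). Lemma 7.2 is our substitute for it. Sampling a version space with an NP oracle goes back to Bshouty et al. (1996).

The pairing rule is inspired by the majority vote algorithm of Boyer and Moore (1991). Testing forecasts by betting against them is the approach of Shafer and Vovk (2001). Judging a candidate by inserting it into a random sample is the device behind conformal prediction (Vovk, Gammerman, & Shafer 2005). Appel and Kosoy (2025) prove statistical regret bounds for models that specify only convex sets of distributions. Our use of duels differs in that one procedure supplies both an NP-checkable planning objective and the weight update.

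The lower bound combines the hidden-clause construction of Papadimitriou and Tsitsiklis (1987), the debate systems of Condon et al. (1997), and the recycling of random bits of Nisan and Zuckerman (1996).

## 6 Conclusion

Under Condition 3.1, interleaving planning with execution reduces contingent planning to SAT at the price of a factor $O(n)$ in actions, measured against $D$. That price is paid only once over all goals. It is also unavoidable unless the polynomial hierarchy collapses.

The results are theoretical. We report no experiments, and the constant in our proof, about $10^{10}$, is far too large for practice. Two questions remain open: the precise overhead for exact sensors, and the overhead when the adversary's choices for different readings are jointly constrained.

## 7 Appendix

### 7.1 Proof of Theorem 4.1

For $p\in[0,1]$ let $\theta_p=\arcsin\sqrt p$, and define $h(p,p')=|\sin(\theta_p-\theta_{p'})|$. This function satisfies the triangle inequality and grows as its arguments move apart. Also,

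$$\sqrt{pp'}+\sqrt{(1-p)(1-p')}=\sqrt{1-h(p,p')^2}.\tag{7.1}$$

We write $h(p,I)$ for the distance from $p$ to the nearest point of an interval $I$.

For $\alpha<\beta$ we have $h(\alpha,\beta)=\sqrt{\beta(1-\alpha)}-\sqrt{\alpha(1-\beta)}$, and $\beta-\alpha$ is $h(\alpha,\beta)$ times the sum of the same two roots. It follows that every duel satisfies

$$h(\alpha,\beta)^2\le c\le4h(\alpha,\beta)^2.\tag{7.2}$$

Direct substitution gives

$$\lambda\le1,\qquad\lambda^2\alpha(1-\alpha)\le c,\qquad\lambda^2\beta(1-\beta)\le c.\tag{7.3}$$

One reading raises a charge or a debt by at most 1. Hence $C_i<2$, $B_i<2$ and $\mathrm{pen}_i<3$ always, and the factors in Algorithm 4 are positive.

Fix $G$ and $\pi\in\mathcal A^T$. Number the readings $t=1,\dots,dT$, and let $I^t(w)$ be the interval of reading $t$ when $\pi$ is executed from $w$. For $p\in[0,1]^{dT}$, define

$$f_p(w)=\begin{cases}1&\text{if }\pi\text{ reaches }G\text{ from }w,\\ \min\{1,\ \sum_th(p_t,I^t(w))^2\}&\text{otherwise.}\end{cases}$$

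For a list $\mathbf w=(w_1,\dots,w_K)$, let

$$F(\mathbf w,\pi)=\inf_p\frac1K\sum_if_p(w_i).$$

Thus $F$ is large when no sequence of reading probabilities, together with a failure of $\pi$, fits most of the list.

**Lemma 7.1.** *Consider a run of DUELS on $\mathbf w$ and $\pi$.*

1. *There is a sequence $\bar p$ with $f_{\bar p}(w_i)\le C_i+R_i$ for all $i$. Hence the score is at least $F(\mathbf w,\pi)$. In a dry run, $\bar p_t$ depends only on $\mathbf w$, $G$ and the actions taken before reading $t$.*
2. *In a dry run, the score is at most $32F(\mathbf w,\pi)$.*
3. *In a run with any readings $x$, the average penalty is one quarter of the score.*

*Proof.* (1) The gaps $[\alpha,\beta]$ of the successive pairs formed at reading $t$ are nested and decreasing. Take the last gap, or $[0,1]$ if no pair was formed. Each unpaired active interval has right endpoint at least $\alpha$ and left endpoint at most $\beta$, so it meets this gap. The unpaired intervals also meet each other. Pairwise intersecting intervals have a common point, so let $\bar p_t$ be the least point common to the gap and all unpaired intervals.

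An unpaired active entry is at distance 0 from $\bar p_t$. A paired entry is at distance at most $h(\alpha,\beta)$, for its own gap. By (7.2), $h(\bar p_t,I^t(w_i))^2$ is at most the increase in $C_i$. An entry that never retires does not reach $G$, so it has $f_{\bar p}(w_i)\le C_i$. An entry that retires has $C_i+R_i\ge1$.

(2) Fix any $p$. By the triangle inequality, each duel at reading $t$ has a member $i$ with $h(p_t,I^t(w_i))\ge h(\alpha,\beta)/2$. Assign the value $c$ to that member. By (7.2), $c\le16h(p_t,I^t(w_i))^2$.

Let $C'_i$ be the total assigned to entry $i$. Then $\sum_iC_i=2\sum_iC'_i$ and $C'_i\le C_i<2$. If $w_i$ does not reach $G$, then $R_i=0$ and $2C_i'\le32f_p(w_i)$. If it does, then $2C'_i+R_i<5\le32f_p(w_i)$. Sum over $i$ and take the infimum over $p$.

(3) Each duel adds $\lambda(x_t-\alpha)+\lambda(\beta-x_t)=c$ to the total debt and $2c$ to the total charge. So $\sum_iB_i=\frac12\sum_iC_i$, and therefore $\sum_i\mathrm{pen}_i=\frac14\sum_i(C_i+R_i)$. □

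**Lemma 7.2.** *If $w_1,\dots,w_K\in\phi$ and $T\ge\mathrm{opt}(\phi,G)$, then some $\pi\in\mathcal A^T$ has dry-run score at least $1/54$.*

*Proof.* Take a policy that attains the optimal horizon. Regard it as choosing $T$ actions from the past actions and readings, with the goal never announced. This does not change whether it reaches $G$.

Let $Q$ be the law of the transcript when reading $t$ is 1 with probability $\bar p_t$, the dry-run sequence of Lemma 7.1(1). This is well defined because $\bar p_t$ depends only on actions already chosen.

Fix $i$, and let $p_t$ be the point of $I^t(w_i)$ nearest to $\bar p_t$. Let $P$ be the law of the transcript when the probabilities $p_t$ are used. They form a legal adversary for $w_i$. Let $E$ be the event that $f_{\bar p}(w_i)\le1/9$ for the chosen actions. On $E$ the goal is not reached from $w_i$, so $P(E)\le1/2$.

Define a third law $P'$. It uses $p_t$ while $\sum_{s\le t}h(p_s,\bar p_s)^2\le1/9$, and uses $\bar p_t$ afterwards. Call its probabilities $p'_t$. The laws $P$ and $P'$ agree on every transcript in $E$, so $P'(E)\le1/2$.

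Put $b_t=\sqrt{1-h(p'_t,\bar p_t)^2}$. On every transcript, $\prod_tb_t^2\ge8/9$. By (7.1), the numbers $\sqrt{p'_t\bar p_t}/b_t$ and $\sqrt{(1-p'_t)(1-\bar p_t)}/b_t$ sum to 1. Using them as the probabilities of reading 1 and reading 0 defines a law $\tilde Q$ on transcripts $\omega$, and

$$\sum_\omega\sqrt{P'(\omega)Q(\omega)}=\mathbb E_{\tilde Q}\prod_tb_t\ge\sqrt{8/9}.$$

By the Cauchy–Schwarz inequality, two laws for which this sum is $s$ have total variation distance at most $\sqrt{1-s^2}$. Here that is at most $1/3$. So $Q(E)\le5/6$, and $\mathbb E_Qf_{\bar p}(w_i)\ge\frac16\cdot\frac19$.

Average over $i$ and apply Lemma 7.1(1). The action sequence chosen under $Q$ has expected dry-run score at least $1/54$. □

**Lemma 7.3.** *Fix a list, an index $J$, and a plan $\pi$ that fails from $w_J$. Let $x$ come from executing $\pi$ in $w_J$ against any adversary. Then*

$$\mathbb E\left[\frac1{1-\kappa\,\mathrm{pen}_J}\right]\le1+8\kappa^2.$$

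*Proof.* Generate $x_t=\mathbf 1[U_t\le p_t]$, where the $U_t$ are independent and uniform on $(0,1)$, and $p_t\in I^t(w_J)$ is the adversary's choice. The pairing at reading $t$ is determined before $U_t$ is drawn.

If $J$ is a low entry, then $p_t\le\alpha$, and its debt rises by at most $\lambda(\mathbf 1[U_t\le\alpha]-\alpha)$. If $J$ is a high entry, then $p_t\ge\beta$, and its debt rises by at most $\lambda(\beta-\mathbf 1[U_t\le\beta])$. Let $X$ be the sum of these upper bounds over all duels of $J$. They are martingale differences, and by (7.3) each has conditional variance at most $c$. Hence

$$B_J\le X,\qquad\mathbb EX=0,\qquad\mathbb EX^2\le\mathbb EC_J\le2.$$

Since $w_J$ does not reach $G$, the flag $R_J=1$ implies $B_J\ge1$. Therefore $\mathbb ER_J\le\mathbb EX^2\le\mathbb EC_J$.

Put $V=X+(R_J-C_J)/4$. Then $\mathbb EV\le0$, $\mathbb EV^2\le(\sqrt2+\frac12)^2<4$, and $\mathrm{pen}_J\le\min(3,V)$. For $z\le1/2$ we have $1/(1-z)\le1+z+2z^2$. Taking $z=\kappa\min(3,V)$ gives

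$$\frac1{1-\kappa\,\mathrm{pen}_J}\le1+\kappa V+2\kappa^2V^2,$$

and the claim follows by taking expectations. □

We now prove the three parts of the theorem.

*Part 1.* Every drawn world lies in the current belief. By Lemma 7.2, the SAT instance is satisfiable at $T=\mathrm{opt}(\phi,G)$.

*Part 2.* DUELS runs in polynomial time with exact rational arithmetic. Each call to REWEIGHT adds to the weight circuit one factor, which refers to an explicitly stored list. Refutation is checked by replaying the history. So the circuit has polynomial size.

Bellare, Goldreich and Petrank (2000) give a polynomial-time algorithm with an NP oracle that, for any satisfiable circuit, succeeds with constant probability and then outputs an exactly uniform satisfying assignment. Apply it repeatedly to the pairs $(u,y)$ with $1\le y\le m(u)$. This draws a world in expected polynomial time.

*Part 3.* In a given round, let $\bar F(\pi)$ be the expectation of $F(\mathbf w,\pi)$ over $K$ independent draws. Call the round *good* if its plan has $\bar F(\pi)\ge2^{-12}$.

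By Lemma 7.1(2), the plan has $F\ge2^{-11}$ on the list used to find it. Changing one entry of a list changes $F$ by at most $1/K$. McDiarmid's inequality (1989) says that such a function of $K$ independent variables exceeds its mean by $s$ with probability at most $e^{-2Ks^2}$. So a fixed $\pi\in\mathcal A^T$ with $\bar F(\pi)<2^{-12}$ satisfies the SAT instance with probability at most

$$e^{-K/2^{23}}\le\frac{\delta}{8j^2T^2|\mathcal A|^T}.$$

Summing over $\pi$, $T$ and $j$ shows that all rounds are good with probability at least $1-\delta/2$.

Let $u^*$ be the actual initial world, which is never refuted, and define

$$\Phi=\frac{\sum_um(u)}{m(u^*)}.$$

Initially $\Phi=|\phi^{(0)}|$, and always $\Phi\ge1$. Step 2(d) cannot increase $\Phi$, so neither can a successful round.

Condition on the past up to the choice of $\pi$. Because actions are deterministic, this already decides whether $\pi$ fails. Suppose it does. Let $\nu$ be the normalized weights at the start of the round. Let $Y(u)$ be $\kappa^2$ times the factor applied to $m(u)$, so that

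$$1-\kappa\,\mathrm{pen}(u)\le Y(u)\le1-\kappa\,\mathrm{pen}(u)+\kappa^2.$$

With $\bar Y=\sum_u\nu(u)Y(u)$, the new potential satisfies $\Phi'\le\Phi\,\bar Y/Y(u^*)$. The new list and the index $J$ are independent of $x$. We use this independence twice.

First fix $x$. Replacing entry $J$ by an independent draw gives a list of $K$ independent draws, and this list is independent of $J$. By parts 1 and 3 of Lemma 7.1,

$$\mathbb E\sum_u\nu(u)\,\mathrm{pen}(u)=\mathbb E\,\frac1K\sum_i\mathrm{pen}_i\ge\frac{\bar F(\pi)}4.$$

In a good round the right side is at least $2^{-14}=16\kappa$. Hence $\mathbb E\bar Y\le1-15\kappa^2$.

Next fix the list and $J$ instead. Lemma 7.3 gives $\mathbb E[1/Y(u^*)]\le1+8\kappa^2$. By the Cauchy–Schwarz inequality, a good failed round therefore has

$$\mathbb E\sqrt{\Phi'/\Phi}\le\sqrt{(1-15\kappa^2)(1+8\kappa^2)}\le e^{-7\kappa^2/2}.$$

Let $g$ count the failed plans so far, and stop the process just before the plan of a round that is not good is executed. Then $\sqrt\Phi\,e^{7\kappa^2g/2}$ is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-\delta/2$ it never exceeds $2/\delta$ times its initial value. Since $\Phi\ge1$, with probability at least $1-\delta$ we have at all times

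$$g\le\frac{\ln|\phi^{(0)}|+2\ln(2/\delta)}{7\kappa^2}.$$

Each goal accounts for one successful plan, which gives the final claim of the theorem. □

### 7.2 Proof of Theorem 4.2

We use two published results.

**Debates** (Condon et al. 1997). Every PSPACE language has a polynomial-length debate between a player and a uniformly random opponent, checked by a polynomial-time verifier that tosses logarithmically many coins and reads a constant number of bits. For members, some strategy is always accepted. For nonmembers, every strategy is rejected with probability at least a positive constant.

Write the verifier's rejecting branches as clauses, and pad with tautologies and unused variables. For a fixed PSPACE-complete language $\mathcal L$, this gives constants $q$ and $\gamma>0$ and a polynomial-time map from inputs $\xi$ to lists of clauses. The number of clauses is a power of two. Each clause has at most $q$ literals over $y_1,z_1,\dots,y_\ell,z_\ell$, where $\ell\ge|\xi|$. A strategy chooses $y_i$ after seeing $z_1,\dots,z_{i-1}$, and:

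- If $\xi\in\mathcal L$, some strategy satisfies all clauses for every $z$.
- If $\xi\notin\mathcal L$ and $z$ is uniform, every strategy violates an expected fraction at least $\gamma$ of the clauses.

**Extractors** (Guruswami, Umans, & Vadhan 2009). For constant $q$ there is a polynomial-time function

$$\mathrm{Ext}:\{0,1\}^{(q+4)S}\times\{0,1\}^{O(\log S)}\to\{0,1\}^S$$

with the following property. If $Z$ takes no value with probability above $2^{-2S}$, and $W$ is uniform and independent of $Z$, then $\mathrm{Ext}(Z,W)$ is within total variation distance $1/S$ of uniform.

Throughout, $\xi$ is assumed to be sufficiently long.

*The domain.* A *ticket* consists of a clause index and $q$ bits. The bits give values to the $z$-variables of that clause, and surplus bits are ignored. A ticket has $b=O(\log\ell)$ bits. Put $S=b\ell$ and $k=\lceil\gamma^{-1}\ln(100S)\rceil$.

There are $S$ *stages*, arranged in a cycle, each with a hidden ticket. The state consists of a hidden fluent $\mathsf{sat}$ and three counters: the stage $s$, a position in $\{-k\ell,\dots,\ell+1\}$, and a streak $e\in\{0,\dots,k\}$. Each counter value has its own fluent. The counters and the success of each action are read exactly. The goal is $e=k$. The actions are as follows.

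- $\mathsf{wait}_i$, for $i<0$, requires position $i$ and advances the position.
- $\mathsf{begin}_s$ requires stage $s$ and position 0. It advances the position, and sets $\mathsf{sat}$ according to whether the ticket's $z$-values satisfy the ticket's clause.
- $\mathsf{play}_{s,i,v}$, for $1\le i\le\ell$ and $v\in\{0,1\}$, requires stage $s$ and position $i$. It advances the position, and adds $\mathsf{sat}$ if $y_i=v$ satisfies the ticket's clause.
- $\mathsf{pass}_{s,e}$ requires stage $s$, position $\ell+1$, streak $e$ and $\mathsf{sat}$. It sets the streak to $\min(e+1,k)$ and moves to position 0 of the next stage.
- $\mathsf{fail}_s$ requires stage $s$, position $\ell+1$ and $\neg\mathsf{sat}$. It sets the streak to 0 and moves to position $-k\ell$ of the next stage.

Once the tickets are fixed, these are unconditional STRIPS actions.

There is one further reading. After a successful $\mathsf{play}_{s,i,v}$, it equals the ticket's value for $z_i$ if $z_i$ occurs in the ticket's clause. If $z_i$ does not occur, its interval is $\{1/2\}$ in one version of the domain and $[0,1]$ in the other. In all other cases it is 0.

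Divide the stages into $b$ *epochs* of $\ell$ stages. The tickets of one epoch take $S$ bits, and those of epoch $r$ are $\mathrm{Ext}(Z,W_r)$. A world consists of $Z,W_1,\dots,W_b$, the counters and $\mathsf{sat}$. Let $\phi^{(0)}$ contain all such worlds. This belief is closed, and $n=O(S)$. Also $n\to\infty$ with $|\xi|$.

*Members.* Let $\xi\in\mathcal L$. A policy takes one action to read the counters, finishes the current stage, and waits if it must. It then plays $k$ stages with the winning strategy, treating the extra readings as $z$. These readings agree with the ticket on the variables of its clause, so every one of these stages is passed. Hence $D=\mathrm{opt}(\phi^{(0)},G)\le5k\ell$.

*Nonmembers.* Let $t^*=\lfloor\gamma Sk\ell/2\rfloor$.

**Lemma 7.4.** *Let $\xi\notin\mathcal L$. Start with all counters at 0 and $\mathsf{sat}$ false. Choose $Z,W_1,\dots,W_b$ uniformly, and let the inexact readings be fair coins. Then every policy reaches the goal within $t^*$ actions with probability at most $1/10$.*

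*Proof.* By averaging, we may take the policy to be deterministic. Extend it so that after $t^*$ actions it completes the first $S$ stages by some fixed rule. The *record* of a stage consists of the $\ell$ extra readings after its $\mathsf{play}$ actions, and one bit saying whether it was passed. The records determine everything the policy sees in these stages.

First suppose that the $S$ tickets are independent and uniform. Given the earlier stages, the $\ell$ readings of a stage are then uniform and independent of its clause index. Nothing else that the policy sees before position $\ell+1$ depends on the ticket. So each stage is failed with conditional probability at least $\gamma$.

It follows that $k$ consecutive passes occur among the first $S$ stages with probability at most $S(1-\gamma)^k\le1/100$. By a Chernoff bound, with probability $1-o(1)$ at least $\gamma S/2$ of the first $S-1$ stages are failed. Each failure forces $k\ell$ waits, so completing $S$ stages then takes more than $t^*$ actions. The goal is thus reached within $t^*$ actions with probability at most $1/100+o(1)$.

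Now use the actual tickets. Consider the records of the $j\le S$ stages before epoch $r$. They have at most $2^{(\ell+1)j}$ possible values. Given $Z$, each value has probability at most $2^{(q-\ell)j}$, because each stage contains at least $\ell-q$ fair coins.

Call a value *rare* if its probability is below $2^{-(\ell+1)j-S}$. Rare values have total probability at most $2^{-S}$. Given any other value, Bayes' rule bounds the probability of each value of $Z$ by

$$2^{-(q+4)S}\cdot2^{(q-\ell)j}\cdot2^{(\ell+1)j+S}\le2^{-2S}.$$

The seed $W_r$ is independent of $Z$ and of these records. So, given records that are not rare, the tickets of epoch $r$ are within distance $1/S$ of uniform.

The records of epoch $r$ depend only on the earlier records, these tickets and fresh coins. Coupling the two experiments epoch by epoch shows that their records differ with probability at most $b(1/S+2^{-S})=o(1)$. □

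*The reduction.* Since $n=O(S)$, there is a constant $c_0>0$ with $c_0n\cdot5k\ell\le t^*$. Given $\xi$, build the domain and simulate the supposed agent in the experiment of Lemma 7.4. Stop after $t^*$ actions, or when the agent exceeds its polynomial time bound for $D=5k\ell$. Accept if the goal was reached.

Members are accepted with probability at least $1/2$, and nonmembers with probability at most $1/10$. Hence $\mathcal L\in\mathrm{BPP}^{\mathrm{NP}}$. □

### 7.3 Proofs of Corollary 4.3 and Theorem 4.4

*Corollary 4.3.* For hardness, use the domain of subsection 7.2 with $T=5k\ell$. Members have optimal horizon at most $T$. By Lemma 7.4, nonmembers have optimal horizon greater than $t^*\ge\max(1,c_0n)T$.

For membership, set $\delta=1/2$. Let $j_0$ be an integer that exceeds the bound on $g$ in subsection 7.1. A polynomially large $j_0$ can be computed from the number of bits in a world. Let $K$ be the sample size of Algorithm 3 for $j_0$ and $T$. Consider this $\Pi_2^p$ predicate: *for every list of $K$ worlds from $\phi^{(0)}$, some $\pi\in\mathcal A^T$ has dry-run score at least $1/64$.*

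If $\mathrm{opt}(\phi^{(0)},G)\le T$, the predicate holds by Lemma 7.2. Conversely, suppose it holds. Run Algorithm 1 for at most $j_0$ rounds, with $T$ and $K$ fixed. The belief is closed, so every round finds a plan. The proof of Part 3 applies unchanged, and with probability at least $1/2$ the goal is reached after $O(n)$ plans. Hence $\mathrm{opt}(\phi^{(0)},G)=O(nT)$. □

*Theorem 4.4.* Each part modifies the domain of subsection 7.2. In each case the same simulation decides $\mathcal L$, using the analysis of independent tickets in Lemma 7.4.

(1) Assume $\varepsilon<1$. Take $S=\lceil\ell^{2/\varepsilon}\rceil$, with $k$ defined from $S$ as before. Let the world list all $S$ tickets and the values of all formerly inexact readings. Every reading is now exact, and $n=O(S\ell)$, so $n^{1-\varepsilon}=o(S)$. Members have $D\le5k\ell$. For nonmembers and uniform hidden bits, the goal is reached within $t^*=\Omega(Sk\ell)$ actions with probability at most $1/10$.

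(2) Take $S=1$ and $k=\ell$. Make the ticket part of the hidden state, and let $\mathsf{begin}$ redraw it uniformly. Members have $D\le5\ell^2$. For nonmembers, the goal is reached within $t$ actions with probability at most $t(1-\gamma)^\ell$.

(3) Take $S=k=\ell$, arbitrary tickets, and the known start of Lemma 7.4. Let $\mathsf{fail}$ send the agent permanently to a room where it can enter $\ell$-bit codes. One hidden code achieves the goal, and a wrong code reveals only that it is wrong. Every reachable world has a plan of length $O(\ell^2)$. Members have $\mathrm{opt}(\phi^{(0)},G)\le\ell(\ell+2)$. For nonmembers and a uniform initial world, the goal is reached within $t$ actions with probability at most $(1-\gamma)^\ell+t2^{-\ell}$. □
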